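# Sorting from Noisier Samples, One Prefix at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unknown order of $n$ elements is observed through noise. In the *Mallows model* we see $r$ perturbed copies of the order, with noise parameter $\beta$. In the *noisy comparisons* model we see one comparison per pair, correct with probability $1/2+\gamma$. Rubinstein and Vardi [17] gave polynomial-time algorithms that find an order at least as likely as the true one when $\beta^2r=\Omega((\log\log n/\log n)^2)$, and a maximum-likelihood order when $\gamma=\Omega((\log\log n/\log n)^{1/6})$, respectively.

We give short, self-contained proofs of both theorems. In each case we list polynomially many candidates for the prefixes of the desired order and compute a longest path through the list. Both algorithms are deterministic, and the proofs cover the wider ranges $\beta^2r=\Omega(1/\log^2n)$ and $\gamma=\tilde\Omega(1/\log^{1/4}n)$.

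## 1 Introduction

Suppose that the members of a jury each rank the same contestants, or that the players in a chess club each meet once. If there is a true order of merit, then both kinds of data are corrupted records of it, and we would like an order that explains the record well. Finding the best explanation is NP-hard in general, but it becomes tractable when the errors are random and not too frequent. This paper gives a simple account of why it remains possible to find a good explanation when the noise grows with the number of elements.

### 1.1 The models

We write $\rho$ for the true order and $\pi(i)$ for the position of element $i$ in an order $\pi$. As in [17], the noise parameter is part of the input.

**The Mallows model.** For $\beta>0$, the input consists of $r$ independent orders $\pi_1,\dots,\pi_r$ with distribution [15]

$$\Pr[\pi\mid\rho]\propto e^{-\beta d_K(\pi,\rho)},$$

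where $d_K$ counts the pairs on which two orders disagree. Following [17], we call an output *likelier than nature* if its likelihood is at least that of $\rho$.

**Noisy comparisons.** For $0<\gamma\le1/2$, the input consists of a sign $q(i,j)=-q(j,i)\in\{-1,1\}$ for every pair. Different pairs are independent, and $q(i,j)=1$ with probability $1/2+\gamma$ when $\rho(i)<\rho(j)$.

### 1.2 Our Contributions

We prove the two main theorems of [17], each under a weaker hypothesis and with the same numbering.

**Theorem 1.1** (Rephrased as Theorem 4.1). *Let $\alpha>0$ be a constant. In the Mallows model with $\beta^2r=\Omega(1/\log^2n)$, a deterministic algorithm running in time $\mathrm{poly}(n,r)$ outputs an order that is likelier than nature with probability at least $1-n^{-\alpha}$.*

**Theorem 1.2.** *Let $\alpha>0$ be a constant. In the noisy comparisons model with $\gamma=\Omega\big((\log\log n)^{3/4}/(\log n)^{1/4}\big)$, a deterministic polynomial-time algorithm outputs a maximum-likelihood order with probability at least $1-n^{-\alpha}$.*

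| Model and solution concept | Rubinstein and Vardi [17] | This paper |
|---|---|---|
| Mallows, likelier than nature | $\beta^2r=\Omega\left(\frac{(\log\log n)^2}{\log^2n}\right)$, randomized | $\beta^2r=\Omega\left(\frac1{\log^2n}\right)$, deterministic |
| Comparisons, maximum likelihood | $\gamma=\tilde\Omega(\log^{-1/6}n)$ | $\gamma=\tilde\Omega(\log^{-1/4}n)$ |

*Table 1: Noise levels that can be handled in polynomial time.*

The only external result that we use is Hoeffding's inequality.

### 1.3 Techniques

The algorithms of [4, 5, 17] first build an approximate order and then search its neighborhood by recursive halving. We work with *prefixes*, regarded as unordered sets. Any short list that contains all the prefixes of an order lets us find an order that is at least as good.

**The Mallows model.** Give each element a weight equal to the sum of its observed positions. A first-moment calculation shows that, in expectation, only $2^{O(1+1/(\beta\sqrt r))}$ sets of size $m$ are as light as the true prefix of size $m$. It therefore suffices to keep the lightest sets of each size.

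Average positions are biased estimates of true positions. In [17] the bias is removed by adding dummy elements, resampling, and passing to an infinite model. For us the bias is harmless, since we only need the expected positions to increase fast enough. We also need no tail estimate for average positions, no count of badly placed elements, and no rounding of averages to a permutation. We retain from [17] the decomposition of a position into two displacements.

**Noisy comparisons.** The strategy here is that of Braverman and Mossel [4, 5]. Elements are inserted one at a time, and an optimal order is tested against two moves: sorting a block, and returning one element to its true position. The proof in [17] imports their bounds on average and maximum displacement, and adds an argument with three nested intervals to obtain a "hard" and a "soft" bound.

We also use a hard and a soft bound, but our soft bound counts the elements on the wrong side of a cut. This is the quantity needed to prove the hard bound, and it is also the quantity that controls the length of the list. One short argument thus gives both bounds.

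### 1.4 Related Work

**Related models.** Fotakis, Kalavasis and Stavropoulos [8] compute likelier-than-nature and maximum-likelihood orders from incomplete Mallows samples. They use the dynamic program of [5], which is exponential in the maximum displacement. Geissmann et al. [9] and Mao, Weed and Rigollet [16] study noisy comparisons with the different goal of getting close to $\rho$.

**Positions in Mallows samples.** The independence property in Section 4.1 is classical; see Fligner and Verducci [6]. Average positions are used in [5, 17]. Sima, Rana and Milenkovic [18] use the monotonicity of expected positions for exact recovery, and our Lemma 4.2 is a quantitative form of that monotonicity. The displacement scale $\min\{n,1/\beta\}$ for small $\beta$ appears in Bhatnagar and Peled [3].

**Worst case and fixed parameter algorithms.** Both optimization problems are NP-hard [1, 2], and they have approximation schemes [13] and subexponential parameterized algorithms [12]. Section 3 is the subset dynamic program of Held and Karp [10] restricted to a list, as used for feedback arc set by Fomin and Pilipczuk [7]. They count cuts through integer partitions, and the product in our Lemma 4.4 is a probabilistic analogue of that count. Keeping the best few candidates at each step is beam search [14]. Bounding the rank of the truth by its expected number of competitors is a standard device in list decoding.

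## 2 Notation and Preliminaries

Logarithms are natural, $[m]=\{1,\dots,m\}$, and $\triangle$ denotes symmetric difference. We do not optimize constants.

### 2.1 Prefixes and Scores

The *prefixes* of an order $\sigma$ are the sets $P_m(\sigma)=\{i:\sigma(i)\le m\}$, including the empty set. Given a function $q$ on ordered pairs, the *score* of $\sigma$ is

$$s_q(\sigma)=\sum_{\sigma(i)<\sigma(j)}q(i,j).$$

An order of maximum score is *optimal*. For noisy comparisons, $q$ is the input, and we set $q(i,i)=0$. For the Mallows model we take $q(i,j)=|\{t:\pi_t(i)<\pi_t(j)\}|$, so that $s_q(\sigma)=r\binom n2-\sum_td_K(\pi_t,\sigma)$. In both models the likelihood is a nondecreasing function of the score.

### 2.2 A Tail Bound

Hoeffding's inequality [11] states that a sum $X$ of $K$ independent $\pm1$ variables satisfies $\Pr[X\le\mathbb EX-a]\le e^{-a^2/(2K)}$ for $a\ge0$. If each variable has mean $2\gamma$, this gives

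$$\Pr[X\le\gamma K]\le e^{-\gamma^2K/2}\qquad\text{and}\qquad\Pr[X\le0]\le e^{-2\gamma^2K}.\tag{1}$$

## 3 Sorting from a List of Prefixes

**Lemma 3.1.** *Let $\mathcal F$ be a family of sets that contains all the prefixes of some order. Among the orders whose prefixes all lie in $\mathcal F$, one of maximum score can be found with $|\mathcal F|\cdot\mathrm{poly}(n)$ arithmetic operations.*

*Proof.* Whenever $v\notin S$ and both $S$ and $S\cup\{v\}$ lie in $\mathcal F$, draw an arc from $S$ to $S\cup\{v\}$ of length $\sum_{u\in S}q(u,v)$. Paths from the empty set to the full set correspond to the orders in question, and the length of a path is the score of its order. The graph is acyclic and has at most $n|\mathcal F|$ arcs. We find a longest path by processing the sets in order of size. ∎

## 4 Aggregating Noisy Orders (the Mallows Model)

**Theorem 4.1.** *For all $\alpha,\beta>0$ and $r\ge1$, a deterministic algorithm outputs an order that is likelier than nature with probability at least $1-n^{-\alpha}$, in time*

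$$n^\alpha\cdot2^{O(1/(\beta\sqrt r))}\cdot\mathrm{poly}(n,r).$$

For constant $\alpha$ and $1/(\beta\sqrt r)=O(\log n)$ this time is polynomial, which gives Theorem 1.1.

**Proof outline.** For the analysis, name the elements so that $\rho$ is the identity. Define the *weights*

$$w(j)=\sum_{t=1}^r\pi_t(j),\qquad w(S)=\sum_{j\in S}w(j).$$

A *rival* of $[m]$ is a set $S$ with $|S|=m$ and $w(S)\le w([m])$. Let $R_m$ be the number of rivals, counting $[m]$ itself. We show that the drift and the fluctuations of the positions are governed by a common scale $b$. This scale cancels when we bound $\mathbb ER_m$.

### 4.1 The Insertion Process

Put $\phi=e^{-\beta}$, $b_j=1+\phi+\dots+\phi^{j-1}$, and $b=b_n$. For a sample $\pi$, define the *displacements*

$$\eta(j)=|\{i<j:\pi(i)>\pi(j)\}|,\qquad\eta'(j)=|\{i>j:\pi(i)<\pi(j)\}|.$$

Then

$$\pi(j)=j-\eta(j)+\eta'(j).\tag{2}$$

We can build $\pi$ by inserting $1,2,\dots,n$ in turn, placing $j$ ahead of exactly $\eta(j)$ earlier elements. This is a bijection between orders and vectors $\eta\in\prod_j\{0,\dots,j-1\}$, and $d_K(\pi,\rho)=\sum_j\eta(j)$. Hence the $\eta(j)$ are independent, with

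$$\Pr[\eta(j)=k]=\phi^k/b_j\qquad(0\le k<j).$$

In particular, $\Pr[\eta(j)=k\mid\eta(j)\ge k]=1/b_{j-k}\ge1/b$, so $\Pr[\eta(j)\ge x]\le e^{-x/b}$ for all $x\ge0$. Comparing with an exponential variable of mean $b$, we get

$$\mathbb E\,\eta(j)\le b\qquad\text{and}\qquad\mathbb E\,e^{\eta(j)/(2b)}\le2.\tag{3}$$

The *reflection* that replaces $\pi$ by $j\mapsto n+1-\pi(n+1-j)$ preserves the distribution of $\pi$ and exchanges $\eta(j)$ with $\eta'(n+1-j)$. So the $\eta'(j)$ are also independent of one another and satisfy (3). We will not need independence between the two families.

### 4.2 Drift and Fluctuations

**Lemma 4.2** (Drift). *For $2\le j\le n$, we have $\mathbb E[\pi(j)-\pi(j-1)]\ge\frac b8\tanh(\beta/2)$.*

*Proof.* Let $G=\pi(j)-\pi(j-1)$. By reflection we may assume that $j\ge n/2$, so that $b_j\ge b/2$.

If $G>0$, exchanging the positions of $j-1$ and $j$ negates $G$ and increases $d_K(\pi,\rho)$ by exactly one. Pairing the orders in this way gives

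$$\mathbb EG=\frac{1-\phi}{1+\phi}\,\mathbb E|G|=\tanh(\beta/2)\,\mathbb E|G|.$$

When $j$ is inserted, each slot has conditional probability at most $1/b_j\le2/b$. At most $2x$ slots put $j$ within distance $x$ of $j-1$, and later insertions cannot bring the two closer. Thus $\Pr[|G|\le x]\le4x/b$, and

$$\mathbb E|G|\ge\int_0^{b/4}(1-4x/b)\,dx=b/8.\qquad∎$$

**Lemma 4.3** (Fluctuations). *Let $\lambda=1/(4b\sqrt r)$. For fixed $S,T\subseteq[n]$, the difference $Y=w(T)-w(S)$ satisfies*

$$\mathbb E\,e^{\lambda(Y-\mathbb EY)}\le e^{3|S\triangle T|}.$$

*Proof.* Let $\xi$ be any one displacement, and let $Z=(\xi-\mathbb E\xi)/(2b)$. By (3), $\mathbb Ee^{|Z|}\le2\sqrt e<4$. For $|\theta|\le1$, the power series gives $e^{\theta Z}\le1+\theta Z+\theta^2(e^{|Z|}-1)$. Since $\mathbb EZ=0$,

$$\mathbb E\,e^{\pm Z/\sqrt r}\le1+3/r\le e^{3/r}.$$

By (2), we can write $\lambda(Y-\mathbb EY)=(X+X')/2$, where $X$ collects the $\eta$ terms of all the samples and $X'$ collects the $\eta'$ terms. Each of $X$ and $X'$ is a sum of $r|S\triangle T|$ independent variables of the form $\pm Z/\sqrt r$. So $\mathbb Ee^X$ and $\mathbb Ee^{X'}$ are at most $e^{3|S\triangle T|}$. The lemma follows from $e^{(X+X')/2}\le(e^X+e^{X'})/2$. ∎

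### 4.3 A True Prefix Has Few Rivals

Set $\delta=\frac{\sqrt r}{32}\tanh(\beta/2)$.

**Lemma 4.4.** *For every $m$, we have $\mathbb ER_m\le e^{41/\delta}$.*

*Proof.* Since $R_0=R_n=1$, assume $0<m<n$. By Lemma 4.2, the numbers $x_j=\lambda\,\mathbb Ew(j)$ increase by at least $\delta$ at each step. Let $c=(x_m+x_{m+1})/2$. For a set $S$ of size $m$,

$$\lambda\,\mathbb E\big[w(S)-w([m])\big]=\sum_{j\in S\triangle[m]}|x_j-c|\ \ge\ \delta\sum_{j\in S\triangle[m]}\big|j-m-\tfrac12\big|,$$

where the equality uses $|S\setminus[m]|=|[m]\setminus S|$. By Markov's inequality and Lemma 4.3,

$$\Pr[S\text{ is a rival}]\le\mathbb E\,e^{\lambda(w([m])-w(S))}\le\prod_{j\in S\triangle[m]}e^{3-\delta|j-m-1/2|}.$$

Distinct sets $S$ give distinct sets $S\triangle[m]$. Summing over $S$, we obtain

$$\mathbb ER_m\le\prod_{j=1}^n\Big(1+e^{3-\delta|j-m-1/2|}\Big)\le\exp\Big(e^3\sum_{j\in\mathbb Z}e^{-\delta|j-1/2|}\Big).$$

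The last sum equals $1/\sinh(\delta/2)\le2/\delta$, and $2e^3<41$. ∎

### 4.4 Algorithm

Let $N=\lceil n^{\alpha+1}e^{41/\delta}\rceil$ and $\mathcal F_0=\{\emptyset\}$.

1. For $m=1,\dots,n$, form all the sets obtained by adding one new element to a member of $\mathcal F_{m-1}$. Let $\mathcal F_m$ consist of the $N$ lightest distinct ones, or all of them if there are fewer. Break ties arbitrarily.
2. Apply Lemma 3.1 to $\mathcal F_0\cup\dots\cup\mathcal F_n$.

*Proof of Theorem 4.1.* By Lemma 4.4, Markov's inequality and a union bound, with probability at least $1-n^{-\alpha}$ we have $R_m\le N$ for every $m$. Assume this holds. If $[m-1]\in\mathcal F_{m-1}$, then $[m]$ is formed at step $m$. It is kept, because at most $N-1$ other sets of its size are as light. By induction, every prefix of $\rho$ is listed, so the output scores at least as well as $\rho$.

The running time is $N\cdot\mathrm{poly}(n,r)$. Since $\coth x\le1+1/x$, we have $1/\delta\le32+64/(\beta\sqrt r)$, which gives the stated bound. ∎

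## 5 Aggregating Noisy Comparisons

We now prove Theorem 1.2. We may assume that $n$ is large, since bounded $n$ can be handled by exhaustive search. Set

$$D=\big\lceil2(\alpha+4)\gamma^{-2}\log n\big\rceil,\qquad h(\ell)=\gamma^{-1}\sqrt{2\ell\log\ell}.$$

The hypothesis says that $\gamma^{-2}=O\big(\sqrt{\log n}/(\log\log n)^{3/2}\big)$. It implies

$$\log n\le D\le\log^2n,\qquad h(D)=O\Big(\frac{\log n}{\log\log n}\Big),\qquad\gamma\ell>4h(\ell)\ \text{ for all }\ell\ge D.\tag{4}$$

To check the last inequality, rewrite it as $\gamma^4\ell/\log\ell>32$. The left side increases with $\ell$, and at $\ell=D$ it is at least $\gamma^2\log n/(2\log\log n)$, which tends to infinity.

### 5.1 Optimal Prefixes Are Close to True Prefixes

For a set $A$ of elements, let $\rho_A$ be its true order, with positions $1,\dots,|A|$. Orders of $A$ are scored using only the comparisons within $A$.

**Proposition 5.1.** *Fix a set $A$ of elements. With probability at least $1-n^{-\alpha-1}$, every optimal order $\sigma$ of $A$ satisfies:*

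1. *(Hard bound) $|\sigma(v)-\rho_A(v)|\le D$ for every $v\in A$;*
2. *(Soft bound) $|P_m(\sigma)\triangle P_m(\rho_A)|\le2h(D)$ for every $m$.*

*Proof.* Name the elements so that $A=[k]$ and $\rho_A$ is the identity. For $m\in[k]$ and an integer $D\le\ell\le n$, an *$(m,\ell)$-block* is a placement of distinct elements in the positions $(m-\ell,m+\ell]\cap[k]$, with each element within $\ell$ of its true position. There are at most $(3\ell)^{2\ell}$ such blocks. An *inversion* of a block is a pair $i<j$ that it places with $j$ first. Consider two events.

* **(A)** Whenever $u,v\in[k]$ and $v-u\ge D$, both $\sum_{x=u}^vq(u,x)$ and $\sum_{x=u}^vq(x,v)$ exceed $\gamma(v-u)$.
* **(B)** In every $(m,\ell)$-block with at least $h(\ell)^2$ inversions, the sum of $q(i,j)$ over the inversions $i<j$ is positive.

By (1), event (A) fails with probability at most $n^2e^{-\gamma^2D/2}\le n^{-\alpha-2}$. Event (B) fails with probability at most

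$$\sum_{m,\ell}(3\ell)^{2\ell}e^{-2\gamma^2h(\ell)^2}=\sum_{m,\ell}(3/\ell)^{2\ell}\le n^2(3/D)^{2D}=n^{-\omega(1)}.$$

So both hold with probability at least $1-n^{-\alpha-1}$. Assume that they do. Let $\sigma$ be optimal, and put

$$\ell=\max\Big\{D,\ \max_v|\sigma(v)-v|\Big\}.$$

*Sorting a block.* Fix $m\in[k]$, and let $z=|P_m(\sigma)\setminus[m]|=|[m]\setminus P_m(\sigma)|$. By the choice of $\ell$, the part of $\sigma$ in positions $(m-\ell,m+\ell]$ is an $(m,\ell)$-block, and it contains both of these sets. Each element of the first set forms an inversion with each element of the second, so the block has at least $z^2$ inversions. If $z\ge h(\ell)$, then by (B) putting the block in its true order would raise the score. Therefore

$$|P_m(\sigma)\triangle[m]|\le2h(\ell)\qquad\text{for all }0\le m\le k.\tag{5}$$

*Returning an element.* Suppose that $\ell>D$, so that $\sigma(v)=v\pm\ell$ for some $v$. Consider first $\sigma(v)=v+\ell$. Let $J=P_{v+\ell}(\sigma)\setminus P_{v-1}(\sigma)$ be the set of elements in positions $v,\dots,v+\ell$. By (5), $J$ differs from $\{v,\dots,v+\ell\}$ in at most $4h(\ell)$ elements. By (A) and (4), moving $v$ to position $v$ changes the score by

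$$2\sum_{x\in J}q(v,x)\ \ge\ 2\big(\gamma\ell-4h(\ell)\big)>0,$$

contradicting optimality. The case $\sigma(v)=v-\ell$ is symmetric and uses the second sum in (A).

Hence $\ell=D$. This is the hard bound, and (5) is then the soft bound. ∎

### 5.2 Algorithm

Let $a_1,\dots,a_n$ be the elements in a fixed input order, and let $A_k=\{a_1,\dots,a_k\}$. We compute an order of each $A_k$ in turn, starting from the unique order of $A_1$.

Given the order $\tau$ computed for $A_{k-1}$, let $\mathcal F$ consist of the sets

$$P_m(\tau)\triangle X\qquad\text{and}\qquad\big(P_m(\tau)\triangle X\big)\cup\{a_k\},$$

where $0\le m<k$ and $X$ is any set of at most $4h(D)$ elements whose positions in $\tau$ lie in $(m-2D,m+2D]$. This family contains the prefixes of the order that appends $a_k$ to $\tau$. Apply Lemma 3.1 to it to obtain an order of $A_k$.

*Proof of Theorem 1.2.* By (4), $|\mathcal F|\le2n(4D+1)^{4h(D)}=n^{O(1)}$, so the algorithm runs in polynomial time.

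The sets $A_k$ do not depend on the comparisons. So with probability at least $1-n^{-\alpha}$, the conclusion of Proposition 5.1 holds for all of them. Assume this, and suppose inductively that $\tau$ is optimal for $A_{k-1}$. By Lemma 3.1, it suffices to show that every prefix $S$ of an optimal order of $A_k$ lies in $\mathcal F$.

Let $T$ be the true prefix of $A_k$ of size $|S|$. By the soft bound, $|S\triangle T|\le2h(D)$. By the hard bound, each element of $S\triangle T$ is, in the true order, among the last $D$ elements of $T$ or the first $D$ elements of $A_k\setminus T$.

Delete $a_k$ from $S$ and $T$, if present, to obtain $S'$ and $T'$. Then $T'=P_m(\rho_{A_{k-1}})$ for some $m$. The set $S'\triangle T'$ has at most $2h(D)$ elements, and their true positions in $A_{k-1}$ lie in $(m-D,m+D]$. Since $\tau$ is optimal, the same is true of $T'\triangle P_m(\tau)$.

It follows that $X=S'\triangle P_m(\tau)$ has at most $4h(D)$ elements, all with true positions in $(m-D,m+D]$. By the hard bound for $\tau$, their positions in $\tau$ lie in $(m-2D,m+2D]$. Thus $S\in\mathcal F$, which completes the induction. The order computed for $A_n$ is optimal, and so has maximum likelihood. ∎
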